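# TOTAL VARIATION THRESHOLDS IN NONPARAMETRIC DENSITY ESTIMATION FOR A LONG-RANGE DEPENDENT LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a long-range dependent linear process with regularly varying coefficients, whose i.i.d. innovations have finite variance and a polynomially decaying characteristic function. Honda (2000) showed under further conditions that, for small bandwidths, the kernel density estimator has the same normal limit as for i.i.d. data. We compare the data themselves. The unordered observations falling in a subset of measure $w$ of a fixed compact interval are within $Cwn\operatorname{Var}(\bar X_n)$, in total variation, of their i.i.d. counterpart. For shrinking windows that contain a growing number of observations, around a point where the density has nonzero slope, we find the exact asymptotic value of this distance. For the kernel estimator we obtain Honda's limit under weaker assumptions and, for kernels in $L^3$, a Berry–Esseen bound with an explicit long-memory term. When the innovations have all moments and the density has no degenerate stationary point in the interval, we give a necessary and sufficient condition for the distance to vanish for arbitrary Borel windows.

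*Key words and phrases:* Kernel density estimator, long-range dependence, linear process, total variation, Cox process, Berry–Esseen bound.

## 1. Introduction

Under long-range dependence the behavior of a kernel density estimator depends on the bandwidth. Hall and Hart (1990) observed this in the mean integrated squared error. For large bandwidths the estimator is typically governed by the sample mean; see Ho and Hsing (1996). For small bandwidths the i.i.d. limit was recovered by Ho (1996) for functions of Gaussian processes and by Honda (2000) for linear processes.

Wu and Mielniczuk (2002), assuming that the innovations have a smooth density, gave a detailed account of the limit laws and of the transitions between them. Later papers treat infinite variance (Honda (2009)), maximal deviations (Liu and Wu (2010)) and short-memory random fields (Wang and Woodroofe (2014)). Cheng and Ho (2008) obtained Berry–Esseen bounds for a fixed function of a linear process. Each of these results concerns a particular statistic.

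We show that for small bandwidths the entire unordered set of observations used by the estimator is close in total variation to that of an i.i.d. sample. One bound then covers all kernels and all other procedures based on these observations. We also determine when the approximation breaks down.

The closest total variation results known to us concern independent summands: Le Cam (1960), Barbour (1988), Roos (2017), and the work of Han and Niles-Weed (2024) on randomly permuted samples. Our model supplies no conditional independence, and its innovations need not have a density. The main step is a decoupling inequality, Lemma 2.1, which replaces the observations by a Cox process. It combines Le Cam's convolution algebra, smoothing inequalities of the kind used by Roos, and an expansion over neighboring indices in the manner of Tikhomirov (1980). The use of conditional densities given the past follows Honda (2000) and Wu and Mielniczuk (2002).

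The process is

$$X_i=\sum_{j=0}^\infty a_j\epsilon_{i-j},\qquad a_0=1,\quad a_j=j^{-(1+\theta)/2}L(j)\ \ (j\ge1),\quad 0<\theta<1, \tag{1.1}$$

where $L$ is slowly varying and eventually positive, and the $\epsilon_i$ are i.i.d. with mean 0 and variance 1. We set $a_j=0$ for $j<0$. The characteristic function $\phi$ of $\epsilon_0$ satisfies

$$|\phi(u)|\le C(1+|u|)^{-\delta}\quad\text{for some }\delta>0. \tag{1.2}$$

The density $f$ of $X_i$ is then smooth and strictly positive (Lemma 3.1), and its kernel estimator is

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big). \tag{1.3}$$

Theorem 2.1 of Honda (2000) gives asymptotic normality of (1.3) for symmetric compactly supported $K$ of bounded variation. It assumes moments of high order and

$$hn^{1-\theta}L^2(n)\to0,\qquad L^2(n)/(n^\theta h^2)\to0. \tag{1.4}$$

These two conditions are incompatible when $\theta<2/3$. We replace the second by $nh\to\infty$ and require only two moments.

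Put $S_n=\sum_{i=1}^nX_i$, $\sigma_n^2=\operatorname{Var}S_n$, $B_n=\sum_{j=0}^n|a_j|$, $\rho_j=\sum_m|a_ma_{m+j}|$ and $\omega_n=\sum_{j=0}^n\rho_j^2$. The standard estimates for regularly varying sequences give $B_n\asymp n^{(1-\theta)/2}L(n)$, $\rho_n\asymp n^{-\theta}L^2(n)$, and

$$\sigma_n^2\asymp\sum_s\Big(\sum_{j=1}^n|a_{j-s}|\Big)^2\asymp nB_n^2,\qquad \sum_{t=1}^n\frac{B_t}t\le CB_n,\qquad \omega_n=o(B_n^2). \tag{1.5}$$

Moreover $\omega_n\asymp n^{1-2\theta}L^4(n)$ if $\theta<1/2$, and $\omega_n$ is slowly varying otherwise. Since $\sigma_n\to\infty$, the variable $Z_n=S_n/\sigma_n$ is asymptotically standard normal (Ibragimov and Linnik (1971), Theorem 18.6.5). The letters $c$ and $C$ denote positive constants that may change at each occurrence.

Section 2 contains the results and their proofs. Three auxiliary lemmas are collected in Section 3.

## 2. Total variation asymptotics of the estimator

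Fix a compact interval $I$ and let $W=W_n\subset I$ be a Borel set of Lebesgue measure $w>0$. Let $X_1^*,\dots,X_n^*$ be i.i.d. with density $f$. Write $\mu_n$ and $\mu_n^*$ for the laws of the point processes

$$\sum_{i=1}^n1(X_i\in W)\delta_{X_i}\quad\text{and}\quad\sum_{i=1}^n1(X_i^*\in W)\delta_{X_i^*}.$$

These record the exact values in $W$, but not their time indices. Define

$$d_n=\sup_B|\mu_n(B)-\mu_n^*(B)|,\qquad\gamma_n=\frac{w\sigma_n^2}n\asymp wn^{1-\theta}L^2(n),\qquad\kappa_n=\frac{\sigma_n^2}n\int_W\frac{f'^2}f .$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\Psi(\kappa)$ be the total variation distance between $N(0,1)$ and $N(0,1+\kappa)$. It increases continuously from 0 to 1, and as $\kappa\to0$,

$$\Psi(\kappa)\sim\frac\kappa4\int|z^2-1|\varphi(z)dz=\frac\kappa{\sqrt{2\pi e}}.$$

**THEOREM 2.1.** *Assume* (1.1) *and* (1.2).

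(i) *For all $n$ and all $W\subset I$ we have $d_n\le C\gamma_n$, where $C$ depends only on $I$, the coefficients and the law of $\epsilon_0$.*

(ii) *If $nw\to\infty$ and $\gamma_n=O(1)$, then $d_n=\Psi(\kappa_n)+o(\gamma_n)$.*

(iii) *Let $W=\bigcup_{j=1}^l[x_j-h,x_j+h]$, where the $x_j$ are fixed interior points of $I$ and $f'(x_j)\ne0$ for some $j$. If $h\to0$ and $nh\to\infty$, then $d_n/\Psi(\kappa_n)\to1$. In particular, $d_n\to0$ if and only if $hn^{1-\theta}L^2(n)\to0$.*

**COROLLARY 2.1.** *Assume* (1.1) *and* (1.2). *Let $K$ be measurable and vanish outside $[-1,1]$, with $\int K=1$ and $\nu=\int K^2<\infty$. Suppose $nh\to\infty$ and $hn^{1-\theta}L^2(n)\to0$.*

(i) *For fixed distinct $x_1,\dots,x_l$, the law of $(\hat f(x_j))_{j\le l}$ is within $Chn^{1-\theta}L^2(n)$, in total variation, of its law under i.i.d. sampling. Moreover*

$$(nh)^{1/2}\big(\hat f(x_j)-E\hat f(x_j)\big)_{j\le l}\xrightarrow{D}N\big(0,\nu\operatorname{diag}\{f(x_1),\dots,f(x_l)\}\big).$$

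(ii) *Suppose also $\int|K|^3<\infty$. Put $T_n=\{nh/(\nu f(x))\}^{1/2}(\hat f(x)-E\hat f(x))$ and $\tau_n=h\sigma_n^2f'(x)^2/(n\nu f(x))$. Then*

$$\sup_z\Big|P(T_n\le z)-\Phi(z)+\frac{\tau_n}2z\varphi(z)\Big|=O\big((nh)^{-1/2}\big)+o\big(hn^{1-\theta}L^2(n)\big).$$

Near a stationary point of $f$, $\kappa_n$ is much smaller than $\gamma_n$ and a second obstruction appears.

**THEOREM 2.2.** *Assume* (1.1) *and* (1.2). *Suppose that $\epsilon_0$ has moments of every order and that $f'$ and $f''$ have no common zero in $I$. Let $W_n\subset I$ be any sequence of Borel sets of positive measure.*

(i) *If $w\omega_n\to0$, then $d_n-\Psi(\kappa_n)\to0$.*

(ii) *$d_n\to0$ if and only if $\kappa_n+w\omega_n\to0$.*

Condition (1.2) cannot simply be dropped.

**PROPOSITION 2.1.** *In* (1.1) *let $L\equiv1$ and $P(\epsilon_0=\pm1)=1/2$. Then $X_0$ has a bounded continuous density $f$. If $f(x)>0$, $W=[x-h,x+h]$, $h\to0$ and $nh^2\to\infty$, then $d_n\to1$. For $\theta>1/2$ these conditions are compatible with $\gamma_n\to0$.*

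*Remark 2.1.* Theorem 2.1(i) applies to every statistic determined by the unordered observations in $W$. Examples are local likelihood estimators and kernel estimators whose bandwidth is selected from those observations. It also covers $l=l_n$ windows in $I$, with error $Clhn^{1-\theta}L^2(n)$.

*Remark 2.2.* Let $h\asymp n^{-1/5}$, $4/5<\theta<1$ and $f'(x)\ne0$. By Corollary 2.1(ii), $\sup_z|P(T_n\le z)-\Phi(z)|\sim\tau_n/(2\sqrt{2\pi e})$. This is of order $n^{4/5-\theta}L^2(n)$, whereas the i.i.d. error is $O(n^{-1/5})$.

*Remark 2.3.* Suppose $\epsilon_0$ has all moments, $f'(x)=0\ne f''(x)$, and $W=[x-h,x+h]$ with $h\to0$. The criterion of Theorem 2.2 becomes

$$h^3n^{1-\theta}L^2(n)\to0\quad\text{and}\quad h\omega_n\to0.$$

For $L\equiv1$ and $h=n^{-1/5}$ this means $\theta>2/5$, against $\theta>4/5$ at points of nonzero slope. We do not determine the threshold at degenerate stationary points. For one fixed kernel, asymptotic normality at a stationary point may persist beyond the total variation threshold; see Wu and Mielniczuk (2002).

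We now set up the notation for the proofs. The finite signed measures on the space of finite point configurations in $W$ form a commutative Banach algebra. The product is the convolution induced by superposition, and $\|\cdot\|$ is the total variation norm, so $d_n=\frac12\|\mu_n-\mu_n^*\|$. The unit 1 is the point mass at the empty configuration. Expectations of random elements $M$ are taken setwise, and $\|EM\|\le E\|M\|$.

For $u\in W$ let $1+D_u$ be the point mass at the configuration $\delta_u$, and put $D_u=0$ for $u\notin W$. Define

$$U_rg=\int_{W^r}D_{u_1}\cdots D_{u_r}\,g(u_1,\dots,u_r)\,du_1\cdots du_r,\qquad U=U_1 .$$

For $\lambda\ge0$, $Q_\lambda=\exp(U\lambda)$ is the law of the Poisson process on $W$ with intensity $\lambda$. We have $Q_{\lambda+\lambda'}=Q_\lambda Q_{\lambda'}$ and, if $\lambda+g\ge0$,

$$Q_{\lambda+g}=Q_\lambda+(Ug)Q_\lambda+\int_0^1(1-s)(Ug)^2Q_{\lambda+sg}\,ds. \tag{2.1}$$

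We write $\|g\|_W$ for the $L^2(W^r)$ norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We also put

$$|g|_\lambda^2=\int_Wg^2/\lambda,\qquad\beta(\lambda)=\min\{w,\,1/\inf_W\lambda\}.$$

Let $\mathcal S_i=\sigma(\epsilon_s,s\le i)$ and $\bar X_{i,m}=\sum_{j\ge m}a_j\epsilon_{i-j}$, and let $f_m$ be the density of $X_i-\bar X_{i,m}$. Fix $k$ as in Lemma 3.1(a), and put $\bar a_j=a_j1(j\ge k)$. The conditional density of $X_i$ given $\mathcal S_{i-k}$ is $g_i(u)=f_k(u-\bar X_{i,k})$. Set

$$\Lambda_i=\sum_{j=i+1}^ng_j,\qquad\Lambda=\Lambda_0,\qquad R_n=\Lambda-nf+S_nf' .$$

Finally put $\psi_n=\sigma_nf'/(nf)$, so that $\sup_I|\psi_n|\to0$. For a configuration $\eta$ define

$$V_n=\int\psi_n\,d\eta-n\int_W\psi_nf,\qquad H_n=\int\psi_n^2\,d\eta .$$

Under $Q_{nf}$ we have $EV_n^2=EH_n=\kappa_n$ and $\operatorname{Var}H_n\le\kappa_n\sup_I\psi_n^2$. The density of $Q_{nf-z\sigma_nf'}$ with respect to $Q_{nf}$, when the intensity is positive, is

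$$\ell_n(z)=\exp\Big(z\sigma_n\int_Wf'\Big)\prod_{u\in\eta}(1-z\psi_n(u)). \tag{2.2}$$

**PROOF OF THEOREM 2.1.** We use Lemmas 2.1–2.3 below. Given the number of points, $\mu_n^*$ and $Q_{nf}$ have the same conditional law. The distance between the binomial law with parameters $(n,p)$ and the Poisson law with mean $np$ is at most $p$ (Barbour and Hall (1984)). Hence

$$\|\mu_n^*-Q_{nf}\|\le2\int_Wf\le Cw. \tag{2.3}$$

For (i) we may suppose $\gamma_n\le1$. Then (2.3) and Lemmas 2.1(a) and 2.3 give $d_n\le C(w+wB_n+\gamma_n)\le C\gamma_n$.

For (ii), (2.3) and Lemma 2.1(a) give

$$d_n=\tfrac12\|EQ_\Lambda-Q_{nf}\|+o(\gamma_n).$$

Passing to a subsequence, we may assume $\gamma_n\to\gamma$ and $\kappa_n/\gamma_n\to v<\infty$. If $\gamma>0$, Lemma 3.3(b) gives $E|R_n|_{nf}^2\to0$, and Lemma 2.2 proves the claim.

Let $\gamma=0$. Since $|\psi_n|/\sqrt{\gamma_n}\le C(nw)^{-1/2}\to0$, under $Q_{nf}$ we have

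$$V_n/\sqrt{\gamma_n}\xrightarrow{D}N(0,v),\qquad EV_n^2/\gamma_n\to v,\qquad H_n/\gamma_n\to v\ \text{ in }L^2. \tag{2.4}$$

Thus $V_n^2/\gamma_n$ is uniformly integrable. Lemma 2.3 yields

$$d_n=\tfrac14E|V_n^2-H_n|+o(\gamma_n)=\frac{\kappa_n}4\int|z^2-1|\varphi(z)dz+o(\gamma_n)=\Psi(\kappa_n)+o(\gamma_n).$$

In (iii) we have $\kappa_n\asymp\gamma_n$, so (ii) settles the subsequences on which $\gamma_n$ is bounded. Suppose $\gamma_n\to\infty$. Fix $b>0$ and replace $h$ by the eventually smaller value $bn/\sigma_n^2$. Restriction to a smaller window cannot increase $d_n$, and (ii) applies to the new window. Hence $\liminf d_n\ge\Psi(cb)$ for every $b$, and $d_n\to1$. □

**PROOF OF COROLLARY 2.1.** The estimators $\hat f(x_j)$ are functions of the configuration in $\bigcup_j[x_j-h,x_j+h]$, and their means are the same under both sampling schemes. Part (i) therefore follows from Theorem 2.1(i) and Lindeberg's theorem for the i.i.d. sample.

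For (ii) take $W=[x-h,x+h]$ and regard $T_n$ as a function of $\eta$. Under $\mu_n^*$ its variance is $1+O(h)$, and the classical Berry–Esseen theorem applies. By (2.3) and Lemmas 2.1(a) and 2.3, uniformly in $z$,

$$P(T_n\le z)=\Phi(z)+\tfrac12\int(V_n^2-H_n)1(T_n\le z)\,dQ_{nf}+O((nh)^{-1/2})+o(\gamma_n).$$

Under $Q_{nf}$ the pair $(T_n,V_n/\sqrt{\gamma_n})$ converges to a centered normal pair $(T,V)$ with $ET^2=1$ and $EV^2=v$. The covariance of $T_n$ and $V_n$ is $\sigma_nh(f'(x)+o(1))/(nh\nu f(x))^{1/2}$, so $(ETV)^2=\lim\tau_n/\gamma_n$. Also

$$E\{(V^2-v)1(T\le z)\}=-(ETV)^2z\varphi(z).$$

By (2.4) we may pass to the limit in the integral divided by $\gamma_n$. The convergence is uniform in $z$ because $T$ has a continuous law. □

**LEMMA 2.1.** (a) *If $\gamma_n\le b$, then $\|\mu_n-EQ_\Lambda\|\le C_bwB_n$.*

(b) *If $\epsilon_0$ has all moments, $w=O(n^{-c})$ for some $c>0$, and $\kappa_n+w\omega_n=O(1)$, then $\|\mu_n-EQ_\Lambda\|=O(w^{1/2}\log n)$.*

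PROOF. In both cases $w$ is polynomially small, so we can fix an integer $N$ with $nw^N\le Cw$.

*Step 1: replacing one observation at a time.* Put $\xi_j=D_{X_j}$ for $j\ge1$ and $\xi_j=0$ for $j\le0$. Let $\Pi_i=\prod_{j\le i}(1+\xi_j)$, which is a random point mass, and let $\bar\xi_i=\xi_i-Ug_i$. Then $\mu_n=E\Pi_n$, and telescoping gives

$$\mu_n-EQ_\Lambda=\sum_{i=1}^nE\{\Pi_{i-1}(1+\xi_i-Q_{g_i})Q_{\Lambda_i}\}.$$

Expand $Q_{g_i}$ about intensity zero by (2.1). Since $\|g_i\|_W^2\le Cw$, (3.3) gives

$$\|\mu_n-EQ_\Lambda\|\le\sum_{i=1}^n\Big[\|E\{\Pi_{i-1}\bar\xi_iQ_{\Lambda_i}\}\|+CwE\beta(\Lambda_i)\Big]. \tag{2.5}$$

*Step 2: separating the neighbors of $i$.* Choose integers $1=m_0<m_1<\dots<m_N$ with $m_1\ge k$, such that Lemma 3.1(b) holds with $p=m_{r-1}$ and $m=m_r$. For fixed $i$ put

$$\zeta_r=\prod_{i-m_r<j\le i-m_{r-1}}(1+\xi_j)-1 .$$

Iterating $\Pi_{i-m_{r-1}}=\Pi_{i-m_r}(1+\zeta_r)$, we get

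$$\Pi_{i-1}=\sum_{r=1}^N\Pi_{i-m_r}\zeta_1\cdots\zeta_{r-1}+\Pi_{i-m_N}\zeta_1\cdots\zeta_N .$$

Each $\zeta_1\cdots\zeta_r$ is a sum of boundedly many products $\xi_J=\prod_{j\in J}\xi_j$, with $J\subset(i-m_r,i)$ and $|J|\ge r$. By Lemma 3.1(b) with $p=m_N$, we have $E\|\zeta_1\cdots\zeta_N\|\le Cw^N$. The last term thus contributes at most $Cnw^N\le Cw$ to (2.5).

It remains to bound, for each $i$, boundedly many terms

$$E\{\Pi_{i-m_r}\xi_J\bar\xi_iQ_{\Lambda_i}\},\qquad J\subset(i-m_{r-1},i), \tag{2.6}$$

where $J$ is empty exactly when $r=1$.

*Step 3: estimating one term.* Let $\mathcal B=(i-m_r,i]$, let $\mathcal G=\sigma(\epsilon_s,s\notin\mathcal B)$, and put $Y=1+\sum_{s\in\mathcal B}|\epsilon_s|$. A superscript $\circ$ means that the innovations in $\mathcal B$ have been set to zero. Both $\Pi_{i-m_r}$ and $\Lambda_i^\circ$ are $\mathcal G$-measurable. Put $\Delta=\Lambda_i-\Lambda_i^\circ$, and suppose that

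$$|\Delta(u)|\le CY^qA(u),\qquad A\ \text{ is }\mathcal G\text{-measurable},\qquad E|\epsilon_0|^{2q}<\infty. \tag{2.7}$$

We claim that

$$\|E\{\xi_J\bar\xi_iQ_{\Lambda_i}\mid\mathcal G\}\|\le C\beta(\Lambda_i^\circ)\big(w+w^{1/2}\|A\|_W+w\|A\|_W^2\big). \tag{2.8}$$

Expand $Q_{\Lambda_i}$ about $\Lambda_i^\circ$ by (2.1), and consider the three terms.

If $J$ is empty, the first term vanishes, because $E\{\bar\xi_i\mid\mathcal G\}=E\{\bar\xi_i\mid\mathcal S_{i-m_1}\}=0$. Otherwise (3.1) and the boundedness of $g_i$ show that $E\{\xi_J\bar\xi_i\mid\mathcal G\}=U_{|J|+1}g$ with $|g|\le C$. As $|J|+1\ge2$, (3.3) bounds the first term by $Cw\beta(\Lambda_i^\circ)$.

For the second term, (3.1) and (2.7) show that

$$E\{\xi_J\bar\xi_i\,U\Delta\mid\mathcal G\}=U_{|J|+2}\,g,\qquad|g(u_1,\dots,u_{|J|+1},u)|\le CA(u).$$

By (3.3) this term is at most $Cw^{1/2}\|A\|_W\beta(\Lambda_i^\circ)$.

For the third term, $\Lambda_i^\circ+s\Delta\ge(1-s)\Lambda_i^\circ$. Hence $(1-s)\beta(\Lambda_i^\circ+s\Delta)\le\beta(\Lambda_i^\circ)$, and the integral in (2.1) has norm at most $CY^{2q}\|A\|_W^2\beta(\Lambda_i^\circ)$. Also $\|\xi_J\bar\xi_i\|\le C\{1(X_i\in W)+w\}$. Taking the conditional expectation by (3.1) completes the proof of (2.8).

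*Step 4: summation.* Put $t=n-i+1$ and $c_0=\frac12\inf_If$. Since $f_k$ is Lipschitz, $|\Delta|\le CYB_t$. Lemma 3.3(a) then gives $\|\sup_I|\lambda-tf|\|_p^2\le CtB_t^2$ for both $\lambda=\Lambda_i$ and $\lambda=\Lambda_i^\circ$, whenever $p\ge2$ and $E|\epsilon_0|^p<\infty$. Therefore

$$P\big(\inf_I\lambda<c_0t\big)\le C(B_t^2/t)^{p/2}. \tag{2.9}$$

In case (a) take $p=2$, $q=1$ and $A=B_t$. By (2.9),

$$E\beta(\lambda)\le C(1+wB_t^2)/t\le C_b/t .$$

Since $\|A\|_W=w^{1/2}B_t$ and $wB_t^2\le C_b$, (2.8) bounds each term (2.6) by $C_bwB_t/t$. Summing with (1.5) proves (a).

In case (b), Taylor's formula and $\sum a_j^2<\infty$ give (2.7) with $q=2$ and

$$A(u)=1+\sum_{s\in\mathcal B}\Big|\sum_{j=i+1}^n\bar a_{j-s}(g_j^\circ)'(u)\Big|\le CB_t .$$

Replacing $(g_j^\circ)'$ by $g_j'$ changes $A$ by at most $CY$. Lemma 3.3(a) then gives

$$EA(u)^2\le C\Big\{1+B_n^2f'(u)^2+\max_{s\in\mathcal B}\sum_{j,j'=1}^n|a_{j-s}a_{j'-s}|\rho_{j-j'}\Big\}\le C\{B_n^2f'(u)^2+\omega_n\}.$$

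So $E\|A\|_W^2\le C(\kappa_n+w\omega_n)=O(1)$. Choose $p$ so that the right side of (2.9) is at most $Ct^{-2}$. Outside the event in (2.9) we have $\beta(\lambda)\le C/t$. On it we use $\beta(\lambda)\le w$ and $\|A\|_W^2\le Ct$. Thus each term (2.6), and also $wE\beta(\Lambda_i)$, is $O(w^{1/2}/t)$. Summing proves (b). □

**LEMMA 2.2.** *If $\kappa_n\to\kappa<\infty$ and $E|R_n|_{nf}^2\to0$, then $\frac12\|EQ_\Lambda-Q_{nf}\|\to\Psi(\kappa)$.*

PROOF. Fix $b>0$ and put $\lambda_z=nf-z\sigma_nf'$. For large $n$ and $|z|\le b$ we have $\lambda_z\ge nf/2$ on $I$. Since $\Lambda=\lambda_{Z_n}+R_n$, (3.4) shows that

$$\big\|EQ_\Lambda-E\{Q_{\lambda_{Z_n}}1(|Z_n|\le b)\}\big\|\le b^{-2}+o(1).$$

The second measure has $Q_{nf}$-density $\bar\ell_n=\int_{[-b,b]}\ell_n(z)P(Z_n\in dz)$. Hence $\frac12\|EQ_\Lambda-Q_{nf}\|$ differs from $\int(1-\bar\ell_n)^+dQ_{nf}$ by at most $b^{-2}+o(1)$.

By (2.2), $\log\ell_n(z)=-zV_n-\frac12z^2H_n(1+o(1))$ uniformly in $|z|\le b$. Under $Q_{nf}$ we have $H_n\to\kappa$ in probability and $V_n\xrightarrow{D}\sqrt\kappa Z$, with $Z$ standard normal. Consequently

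$$\bar\ell_n\xrightarrow{D}\int_{-b}^be^{-z\sqrt\kappa Z-z^2\kappa/2}\varphi(z)dz .$$

As $b\to\infty$, the right side increases to the density ratio of $N(0,1+\kappa)$ to $N(0,1)$, evaluated at $Z$. Bounded convergence finishes the proof. □

**LEMMA 2.3.** *We have $\|EQ_\Lambda-Q_{nf}\|\le C\gamma_n$. If $\gamma_n\to0$, then $EQ_\Lambda-Q_{nf}$ is within $o(\gamma_n)$ in norm of the signed measure with $Q_{nf}$-density $\frac12(V_n^2-H_n)$.*

PROOF. Put $\Gamma=\Lambda-nf$, so that $E\Gamma=0$. By (2.1),

$$EQ_\Lambda-Q_{nf}=E\int_0^1(1-s)(U\Gamma)^2Q_{(1-s)nf}Q_{s\Lambda}\,ds. \tag{2.10}$$

By (3.2), for any $g$ and $\tilde g$,

$$(1-s)\|(Ug)(U\tilde g)Q_{(1-s)nf}\|\le\sqrt2\,|g|_{nf}|\tilde g|_{nf}. \tag{2.11}$$

Lemma 3.3(a) gives $E|\Gamma|_{nf}^2\le C\gamma_n$, which proves the first claim.

Let $\gamma_n\to0$. We have

$$(U\Gamma)^2-S_n^2(Uf')^2=(UR_n)\,U(R_n-2S_nf').$$

By (2.11), Lemma 3.3(b) and the Cauchy–Schwarz inequality, replacing $(U\Gamma)^2$ by $S_n^2(Uf')^2$ in (2.10) costs $o(\gamma_n)$.

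Next, (3.4) gives $\|Q_{s\Lambda}-Q_{snf}\|\le2\min(1,|\Gamma|_{nf})$. Replacing $Q_{s\Lambda}$ by $Q_{snf}$ therefore costs at most

$$C\gamma_nE\{Z_n^2\min(1,|\Gamma|_{nf})\}.$$

This is $o(\gamma_n)$, since $Z_n^2$ is uniformly integrable and $|\Gamma|_{nf}\to0$ in probability.

What remains is $\frac12\sigma_n^2(Uf')^2Q_{nf}$, which is half the second derivative of $Q_{nf-z\sigma_nf'}$ at $z=0$. By (2.2) its density is $\frac12\ell_n''(0)=\frac12(V_n^2-H_n)$. □

**PROOF OF THEOREM 2.2.** The zeros of $f'$ in $I$ are simple and finite in number. So $\{u\in I:|f'(u)|\le y\}$ has measure at most $Cy$, and $\int_Wf'^2\ge cw^3$. Boundedness of $\kappa_n$ thus implies $w=O(B_n^{-2/3})$. Consequently Lemma 2.1(b) applies whenever $\kappa_n+w\omega_n$ is bounded. Note also that replacing $W$ by $W\cap(-\infty,y]$ does not increase $d_n$, and changes $w$ and $\kappa_n$ continuously in $y$.

For (i), pass to a subsequence with $\kappa_n\to\kappa\in[0,\infty]$. Lemma 3.3(c) gives $E|R_n|_{nf}^2\le Cw\omega_n\to0$. If $\kappa<\infty$, then (2.3) and Lemmas 2.1(b) and 2.2 give $d_n\to\Psi(\kappa)$. If $\kappa=\infty$, shrink $W$ until $\kappa_n=b$. This gives $\liminf d_n\ge\Psi(b)$ for every $b$, so $d_n\to1$.

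Sufficiency in (ii) follows from (i). Suppose that $d_n\to0$ but $\kappa_n+w\omega_n\not\to0$. After passing to a subsequence and shrinking $W$, we may assume that $\kappa_n+w\omega_n$ is a positive constant and that $w\omega_n$ converges. By (i) this limit must be positive, and in particular $nw\to\infty$.

Since $\omega_n=o(B_n^2)$ and $\kappa_n$ is bounded, we get $\int_Wf'^2=o(w)$. As $f'^2+|f''|$ is bounded below on $I$, it follows that $\int_W|f''|\ge cw$. Put

$$\chi=\operatorname{sgn}f'',\qquad M_n=(nw)^{-1/2}\int_W\chi(\Lambda-nf).$$

By Lemma 3.3(c) and $\|S_n\|_4\le C\sigma_n$,

$$EM_n^2\ge cw\omega_n-Cw,\qquad\|M_n\|_4^2\le C(\kappa_n+w\omega_n). \tag{2.12}$$

Consider the statistic $(nw)^{-1/2}(\int\chi\,d\eta-n\int_W\chi f)$. For fixed real $y$ put $e_n=e^{\mathrm iy\chi/\sqrt{nw}}-1-\mathrm iy\chi/\sqrt{nw}$, so that $|e_n|\le y^2/(2nw)$. The characteristic function of the statistic at $y$ equals

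$$\exp\Big(n\int_We_nf\Big)\ \text{ under }Q_{nf},\qquad E\exp\Big(\mathrm iyM_n+\int_We_n\Lambda\Big)\ \text{ under }EQ_\Lambda .$$

The first is bounded away from zero. By Lemma 3.3(a), $\int_We_n(\Lambda-nf)\to0$ in probability. Finally $\|EQ_\Lambda-Q_{nf}\|\to0$ by (2.3), Lemma 2.1(b) and $d_n\to0$. Together these give $Ee^{\mathrm iyM_n}\to1$ for every $y$, so $M_n\to0$ in probability. The fourth moment bound in (2.12) then gives $EM_n^2\to0$, contradicting the first bound in (2.12). □

**PROOF OF PROPOSITION 2.1.** Put $\alpha=(1+\theta)/2$. The characteristic function $\prod_j\cos(a_jy)$ is $O(\exp(-c|y|^{1/\alpha}))$, which gives the density. With $y_i=2i/n-1\in[-1,1]$, the binomial series yields

$$X_i=\sum_{s=1-n}^ia_{i-s}\epsilon_s+\sum_{p\ge0}c_py_i^p,\qquad c_p=\binom{-\alpha}p\Big(\frac n2\Big)^p\sum_{s\ge n}\Big(s+\frac n2\Big)^{-\alpha-p}\epsilon_{-s}.$$

Here $|c_p|\le Cn3^{-p}$ for $p\ge1$, and $P(|c_0|\le n)\to1$. Let $m=\lceil\sqrt n\rceil$. Discard the terms with $p\ge m$, and round the remaining $c_p$ to multiples of $3^{-m}$. With probability tending to one, $(X_1,\dots,X_n)$ is then within $\varepsilon=Cn3^{-m}$, in the maximum norm, of one of at most $4^n(Cn3^m)^m\le e^{Cn}$ nonrandom vectors.

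There are only $2^n$ subsets of coordinates. So $\mu_n$ gives probability tending to one to the configurations that match, point by point within $\varepsilon$, one of $e^{Cn}$ fixed multisets.

Under $\mu_n^*$, given that there are $N$ points, they are i.i.d. with density at most $C/h$. They match a given multiset with probability at most $N!(C\varepsilon/h)^N\le2^{-mN}$ for large $n$. Since $N\ge cnh$ with probability tending to one, the same set of configurations has $\mu_n^*$-probability at most $o(1)+\exp(Cn-cn^{3/2}h)$. This tends to zero. □

## 3. Technical lemmas

The first lemma extends the smoothing arguments in Giraitis *et al.* (1996) and in Lemma 3.1 of Honda (2000) to any number of coordinates.

**LEMMA 3.1.** (a) *There is $k$ such that $a_j>0$ for $j\ge k$, and such that $f$ and the $f_m$, $m\ge k$, are uniformly bounded together with their first three continuous derivatives. Moreover $f>0$ everywhere.*

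(b) *For each $p\ge1$ the following holds for all large $m$. Let $\mathcal B=(i-m,i]$, $\mathcal G=\sigma(\epsilon_s,s\notin\mathcal B)$ and $Y=1+\sum_{s\in\mathcal B}|\epsilon_s|$. If $J\subset(i-p,i]$ is nonempty, $q\ge0$ and $E|\epsilon_0|^q<\infty$, then*

$$E\{Y^q1((X_j)_{j\in J}\in B)\mid\mathcal G\}\le C\operatorname{Leb}(B)\quad\text{for all Borel }B\subset\mathbb R^J. \tag{3.1}$$

PROOF. (a) For large $k$, (1.2) makes $\prod_{j<k}\phi(a_jy)=O(|y|^{-5})$. Fourier inversion gives the claim for $f_k$, and convolution gives it for $f_m$ and $f$.

Since $f(u)=Ef_k(u-\bar X_{0,k})$, positivity follows if $\bar X_{0,k}$ has full support. Take $e_-<0<e_+$ in the support of $\epsilon_0$, and a target $y$. For $j\ge k$ choose $e_j\in\{e_-,e_+\}$ successively, so that $a_je_j$ moves the partial sum toward $y$. As $a_j\to0$ and $\sum a_j=\infty$, the partial sums converge to $y$. With positive probability $\epsilon_{-j}$ is close to $e_j$ for all $k\le j<m$. The remainder $\bar X_{0,m}$ is independent of this event and tends to zero in probability. So $y$ is in the support.

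(b) The coefficient of $\epsilon_{i-j}$ in $(X_{i-p+1},\dots,X_i)$ is $v_j=(a_{j-p+1},\dots,a_j)$. Every tail of the sequence $(v_j)$ spans $\mathbb R^p$. Otherwise $(a_j)$ would eventually satisfy a nontrivial linear recurrence, and $\sum a_jz^j$ would be rational. Square summability excludes poles in the closed unit disc, so $a_j$ would decay geometrically, contrary to (1.1).

Choose $l$ with $(l-1)\delta>p$. For large $m$ the set $[0,m)$ contains $l$ disjoint index sets, each of which indexes a basis. For each such set $G$, (1.2) gives

$$\prod_{j\in G}|\phi(v_j\cdot y)|\le C(1+|y|)^{-\delta}.$$

Conditioning on one further innovation $\epsilon_s$, $s\in\mathcal B$, affects at most one of these sets. Given $\mathcal G$ and $\epsilon_s$, the characteristic function of $(X_j)_{j\in J}$ is therefore bounded by the integrable function $C(1+|y|)^{-(l-1)\delta}$. So the conditional density is uniformly bounded. Now use $Y^q\le C(1+\sum_{s\in\mathcal B}|\epsilon_s|^q)$. □

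The second lemma is a smoothing inequality of the type in Roos (2017).

**LEMMA 3.2.** *For $\lambda>0$,*

$$\|(U_rg)Q_\lambda\|^2\le r!\int_{W^r}\frac{g(u_1,\dots,u_r)^2}{\lambda(u_1)\cdots\lambda(u_r)}\,du_1\cdots du_r. \tag{3.2}$$

*For $\lambda\ge0$,*

$$\|(U_rg)Q_\lambda\|\le C_r\|g\|_W\,\beta(\lambda)^{r/2}. \tag{3.3}$$

*For $\lambda>0$ and $\lambda'\ge0$,*

$$\|Q_{\lambda'}-Q_\lambda\|\le2|\lambda'-\lambda|_\lambda. \tag{3.4}$$

PROOF. For a measurable $F$ with $|F|\le1$, put $F_r(u_1,\dots,u_r)=\int F\,d(D_{u_1}\cdots D_{u_r}Q_\lambda)$. This is the expected $r$-th order add-one difference of $F$. Theorem 1.1 of Last and Penrose (2011) states that

$$\sum_{r\ge1}\frac1{r!}\int_{W^r}F_r^2\,\lambda^{\otimes r}=\operatorname{Var}_{Q_\lambda}F\le1 .$$

Apply the Cauchy–Schwarz inequality to $\int gF_r$ and take the supremum over $F$ to get (3.2). Combining this with $\|U_rg\|\le2^r\int|g|\le2^rw^{r/2}\|g\|_W$ gives (3.3). Finally,

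$$Q_{\lambda'}-Q_\lambda=\int_0^1U(\lambda'-\lambda)\,Q_{(1-s)\lambda}Q_{s\lambda'}\,ds .$$

Then (3.2) and $\int_0^1(1-s)^{-1/2}ds=2$ give (3.4). □

The upper bounds in the last lemma are versions of the reduction estimates of Ho and Hsing (1996) and Wu (2003). We prove them under the present assumptions.

**LEMMA 3.3.** (a) *Let $p\ge2$ and $E|\epsilon_0|^p<\infty$. Let $G_j$ stand for $g_j(u)$ or $g_j'(u)$. For every finite sequence of constants $b_j$, uniformly in $u$,*

$$\Big\|\sum_jb_j(G_j-EG_j)\Big\|_p^2\le C\sum_{j,j'}|b_jb_{j'}|\rho_{j-j'} .$$

*Moreover $\big\|\sup_I|\sum_{j=1}^tg_j-tf|\big\|_p^2\le CtB_t^2$.*

(b) *$\sup_uER_n(u)^2=o(\sigma_n^2)$.*

(c) *If $\epsilon_0$ has all moments, then $\sup_u\|R_n(u)\|_4^2\le Cn\omega_n$. In addition, for measurable $\chi$ with $|\chi|\le1$,*

$$\operatorname{Var}\int_W\chi\Lambda\ge cn\omega_n\Big(\int_W\chi f''\Big)^2-Cnw^2 .$$

PROOF. Put $\mathcal P_s=E(\cdot\mid\mathcal S_s)-E(\cdot\mid\mathcal S_{s-1})$. For a function $F\in L^p$ of the innovations, the inequalities of Burkholder and Minkowski give

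$$\|F-EF\|_p^2\le C\sum_s\|\mathcal P_sF\|_p^2. \tag{3.5}$$

Also $\|\mathcal P_sF\|_p\le2\|F-F^\circ\|_p$, where $\circ$ now means that $\epsilon_s$ is set to zero.

(a) We have $|G_j-G_j^\circ|\le C|a_{j-s}\epsilon_s|$, so (3.5) gives the first bound. For the second, use (1.5) and $\sup_I|H|\le C\int_I(|H|+|H'|)$.

(b) Let $m\ge k$, and let $E'$ integrate an independent copy $\epsilon'$ of $\epsilon_0$. Since $E(g_j(u)\mid\mathcal S_{j-m})=f_m(u-\bar X_{j,m})$,

$$\mathcal P_{j-m}\{g_j(u)+f'(u)X_j\}=E'\int_{a_m\epsilon'}^{a_m\epsilon_{j-m}}\{f'(u)-f_m'(u-\bar X_{j,m+1}-y)\}\,dy .$$

As $f'(u)=Ef_m'(u-\bar X_{0,m})$, the integrand is bounded in absolute value by

$$C\min\{1,\ E|\bar X_{0,m}|+|\bar X_{j,m+1}|+|y|\}.$$

By dominated convergence, the $L^2$ norm of the projection is $o(|a_m|)$ as $m\to\infty$, uniformly in $u$. For $m<k$ it is bounded. Thus (3.5) and (1.5) give $ER_n(u)^2\le C\varepsilon^2\sigma_n^2+C_\varepsilon n$ for every $\varepsilon>0$.

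(c) By Taylor's formula,

$$R_n(u)-R_n^\circ(u)=-\epsilon_s\sum_{j=1}^n\bar a_{j-s}\{g_j'(u)-f'(u)\}+O\Big((1+\epsilon_s^2)\sum_{j=1}^nb_{j-s}\Big),$$

where $b_m=a_m^2+|a_m-\bar a_m|$ is summable. Apply Hölder's inequality and (a) with $p=8$ to the first term. Summing over $s$ in (3.5), we obtain

$$\|R_n(u)\|_4^2\le C\sum_{j,j'=1}^n\rho_{j-j'}^2+Cn\le Cn\omega_n .$$

For the lower bound let $s\ne s'$. Terms that do not depend on both $\epsilon_s$ and $\epsilon_{s'}$ are orthogonal to $\epsilon_s\epsilon_{s'}$. In $E\{g_j(u)\epsilon_s\epsilon_{s'}\}$ we may therefore replace $g_j(u)$ by its mixed second difference in these two innovations. Since $f_k'''$ is bounded, this gives

$$E\{g_j(u)\epsilon_s\epsilon_{s'}\}=\bar a_{j-s}\bar a_{j-s'}\{f''(u)+O(|a_{j-s}|+|a_{j-s'}|)\}.$$

Hence $E\{\Lambda(u)\epsilon_s\epsilon_{s'}\}=f''(u)c_{ss'}+O(e_{ss'}+e_{s's})$, where

$$c_{ss'}=\sum_{j=1}^n\bar a_{j-s}\bar a_{j-s'},\qquad e_{ss'}=\sum_{j=1}^na_{j-s}^2|a_{j-s'}|.$$

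Since $\sum_m\bar a_m\bar a_{m+j}\asymp\rho_j$, interchanging the sums gives

$$\sum_{s,s'}c_{ss'}^2\asymp\sum_{j,j'=1}^n\rho_{j-j'}^2\asymp n\omega_n,\qquad\sum_sc_{ss}^2\le Cn,$$

$$\sum_{s,s'}e_{ss'}^2=\sum_{j,j'=1}^n\rho_{j-j'}\sum_sa_{j-s}^2a_{j'-s}^2\le Cn .$$

The variables $\epsilon_s\epsilon_{s'}$, $s<s'$, are centered and orthonormal. Bessel's inequality now gives the lower bound. □
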